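# Hardness and Near-Exact Budgets for Minimizing Uniform and Pair-Weighted Kirchhoff Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kirchhoff index of a connected graph is the total effective resistance over its vertex pairs. We study how well it can be minimized by adding $k$ unit edges, both in the usual form and when each pair has its own nonnegative weight. For the usual form, we strengthen the known NP-hardness to inapproximability: unless P = NP, no polynomial-time algorithm comes within a factor $1.0005$ of the optimum, even with $1.0005k$ edges. With pair weights, approximability depends on the number of extra edges. For every $0\le s\le k$, we give a randomized polynomial-time algorithm that adds at most $k+s$ edges and has ratio $O(k/(s+1))$, so $(1+\epsilon)k$ edges give ratio $O(1/\epsilon)$. In contrast, for any fixed $\delta>0$, a constant ratio with $k+k^{1-\delta}$ edges would give a constant-factor approximation for Sparsest Cut, which is NP-hard under the Unique Games Conjecture.

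## 1 INTRODUCTION

The effective resistance $R_G(u,v)$ is small when $u$ and $v$ are joined by many short paths. It is therefore a natural objective for a designer who can afford a few new links. Given weights $w_{uv}\ge0$, let
$$\mathcal K^w_G=\sum_{u<v}w_{uv}R_G(u,v).$$
The choice $w\equiv1$ gives the Kirchhoff index $\mathcal K_G$. General weights describe traffic between pairs, or the comparisons that matter in an experiment. The *augmentation problem* asks for at most $k$ new unit-resistance edges $F$, with arbitrary endpoints, that minimize $\mathcal K^w_{G+F}$. We denote the optimum by $\mathrm{OPT}_k$.

The problem goes back to [Ghosh et al., 2008]. For $w\equiv1$, [Yalamanchili and Bhaskara, 2026a] used clustering to obtain ratio $O(k)$ with $2k$ edges. They also obtained ratio $4+\delta$ with $O(k\log(k/\delta))$ possibly parallel edges. Their later work [Yalamanchili and Bhaskara, 2026b] uses column subset selection to get ratio $O(1/\epsilon)$ with $(2+\epsilon)k$ edges, up to an additive term of 2 per pair. The only published lower bound that we know for this objective is the NP-hardness of exact optimization [Kooij and Achterberg, 2023].

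These algorithms give up something in both the budget and the objective. We ask which of these losses are necessary.

**Related work and applications.** The clustering approach was first used for shortest paths by [Meyerson and Tagiku, 2009], whose formulation includes pair weights. A related problem is *leader selection*, which asks which vertices to ground. [Li et al., 2019] proved it NP-hard from vertex cover in cubic graphs, and our first reduction builds on that idea. Our rounding uses the regularized determinantal process of [Dereziński et al., 2020], a relative of proportional volume sampling [Nikolov et al., 2022].

### 1.1 Our Results and Techniques

All three theorems hold whether or not parallel edges are permitted. Where they are forbidden, $G$ is assumed simple and unweighted. Our first result excludes an approximation scheme for the original problem.

**Theorem 1.** *Let $\epsilon=1/2000$. Unless P = NP, no polynomial-time algorithm, given a connected simple unweighted graph $G$ and a budget $k$, always finds at most $(1+\epsilon)k$ edges $F$ with $\mathcal K_{G+F}\le(1+\epsilon)\mathrm{OPT}_k$.*

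The difficulty is that new edges can be placed anywhere. Earlier algorithms pay a constant factor to replace them by a star, and a reduction cannot afford that. We prove that for total resistance to a root, with zero-resistance new edges, stars are *exactly* optimal.

Our second result brings the budget close to $k$ for all weights, with no additive error.

**Theorem 2.** *Let $G$ be connected with positive conductances, let $w\ge0$, and let $k\ge1$ and $0\le s\le k$ be integers. A randomized algorithm, running in time polynomial in $k$ and the input size, finds with high probability at most $k+s$ unit edges $F$ with*
$$\mathcal K^w_{G+F}\le O\!\left(\frac{k}{s+1}\right)\mathrm{OPT}_k .$$

The natural convex relaxation has a polynomial integrality gap [Yalamanchili and Bhaskara, 2026a]. We combine it with an eigenvalue bound. The main step constructs a fractional solution with small total weight and with only about $k$ directions in which it is large compared with $G$.

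Finally, with general weights, a constant ratio needs almost linearly many extra edges.

**Theorem 3.** *Fix $\alpha\ge1$ and $0<\delta\le1$. Suppose a polynomial-time algorithm achieves ratio $\alpha$ with at most $k+k^{1-\delta}$ edges, on simple unweighted graphs with weights $w_{uv}\in\{0,1\}$. Then Sparsest Cut with general demands has a polynomial-time $O(\alpha)$-approximation. If the algorithm works only on trees, the conclusion holds for Uniform Sparsest Cut.*

The reduction is deterministic, so it also applies to randomized algorithms. Under the Unique Games Conjecture, Sparsest Cut with general demands is NP-hard to approximate within any constant [Chawla et al., 2006, Khot and Vishnoi, 2015]. A recent preprint claims this unconditionally for the uniform problem [OpenAI, 2026]. Given that result, Theorem 3 yields NP-hardness on trees.

## 2 PRELIMINARIES

Let $L$ be the Laplacian of $G=(V,E)$, and let $n=|V|$. Write $b_{uv}=e_u-e_v$ and $W=\sum_{u<v}w_{uv}b_{uv}b_{uv}^\top$, and assume $W\ne0$. For $A\succeq0$, put $A(x)=x^\top Ax$ and
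$$\mathcal E_A(b)=\sup_x\big(2b^\top x-A(x)\big),\qquad \Psi(A)=\sum_{u<v}w_{uv}\mathcal E_A(b_{uv}).$$
Equivalently, $\mathcal E_A(b)$ is the least constant with $(b^\top x)^2\le\mathcal E_A(b)A(x)$ for all $x$. Thus $\mathcal K^w_{G+F}=\Psi(L+L_F)$.

**Electrical Facts.** We use Thomson's principle, Rayleigh monotonicity and the triangle inequality for $R$ [Lyons and Peres, 2016]. To *short* two vertices is to identify them. To *ground* a vertex is to short it to a fixed root $o$.

Let $K$ be the inverse of the Laplacian with the root's row and column removed, extended by zero on grounded vertices. Then $R(u,v)=K_{uu}+K_{vv}-2K_{uv}$, and
$$0\le K_{uv}\le K_{uu},\qquad K_{xv}K_{uu}\ge K_{xu}K_{uv}.\tag{1}$$
Indeed, $K_{xu}/K_{uu}$ is the probability that a random walk from $x$ reaches $u$ before the ground, and the last inequality follows from the strong Markov property. By the Sherman–Morrison formula, shorting distinct $u,v$ lowers $K_{xx}$ by $(K_{xu}-K_{xv})^2/R(u,v)$.

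**Two Lower Bounds.** Let $\mathrm{CONV}_k$ be the minimum of $\Psi(L+Y)$ over weighted Laplacians $Y$ of total edge weight $k$. This is a semidefinite program, and $\mathrm{CONV}_k\le\mathrm{OPT}_k$.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $L^{\dagger/2}WL^{\dagger/2}$ on $\mathbf 1^\perp$, and put $\tau_m=\sum_{i>m}\sigma_i$.

**Lemma 4** (Interlacing). *If $|F|\le m$, then $\mathcal K^w_{G+F}\ge\tau_m$.*

*Proof.* On $\mathbf 1^\perp$, the matrix $(I+L^{\dagger/2}L_FL^{\dagger/2})^{-1}$ dominates the projection onto the kernel of $L^{\dagger/2}L_FL^{\dagger/2}$. This kernel has codimension at most $m$. Take the trace against $L^{\dagger/2}WL^{\dagger/2}$ and apply Ky Fan's principle. □

**Theorem 5** ([Guruswami and Sinop, 2012]). *Given a matrix $X$ and $m\ge k$, one can find in polynomial time at most $m$ columns such that the projection $\Pi$ onto their span satisfies*
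$$\|(I-\Pi)X\|_F^2\le\frac{m+1}{m+1-k}\min_{\operatorname{rank}X'\le k}\|X-X'\|_F^2 .$$

## 3 HARDNESS FOR THE KIRCHHOFF INDEX

**Reduction Outline.** Let $H$ be a connected simple cubic graph on $N$ vertices, which we call *terminals*, and fix a terminal $o$. Construct $G$ as follows:

1. Replace each edge of $H$ by a path of length $\ell=N^3$.
2. Attach $N^8$ leaves to $o$.
3. Attach $N^5$ leaves to every other terminal.

The leaves make $\mathcal K$ essentially a sum of resistances to $o$, and the long paths make new edges behave like shorts. The following lemma then determines how the shorts are best used.

**Lemma 6** (Optimality of Stars). *Consider a connected network with root $o$, a vertex set $T$, and the objective $\sum_{x\in T}R(o,x)$. For any $u,v$, grounding one of the two lowers the objective at least as much as shorting $u$ to $v$.*

*Proof.* We may assume that $u,v$ are distinct and ungrounded. Grounding $u$ gains $g_u=\sum_{x\in T}K_{xu}^2/K_{uu}$. Put $a=K_{uu}-K_{uv}$ and $b=K_{vv}-K_{uv}$, so that $a+b=R(u,v)$. By (1),
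$$-\frac{b}{K_{vv}}K_{xv}\le K_{xu}-K_{xv}\le\frac{a}{K_{uu}}K_{xu}.$$
Since $0\le a\le K_{uu}$ and $0\le b\le K_{vv}$,
$$\sum_{x\in T}(K_{xu}-K_{xv})^2\le\frac{a^2}{K_{uu}}g_u+\frac{b^2}{K_{vv}}g_v\le(a+b)\max(g_u,g_v).$$
Dividing by $a+b$ proves the claim. □

For a set $S$ of terminals containing $o$, let $R_H(v,S)$ be the resistance from $v$ to $S$ with $S$ shorted. Define
$$\Lambda(S)=\sum_{v\in V(H)}R_H(v,S),\qquad \rho(F)=\frac1\ell\sum_{v\in V(H)}R_{G+F}(o,v).$$

**Lemma 7.** *The construction has the following properties.*

1. *For every multiset $F$, we have $\mathcal K_{G+F}=N^{16}(\rho(F)\pm O(1))$.*
2. *The star $F$ joining $o$ to $S\setminus\{o\}$ has $\rho(F)\le\Lambda(S)+1$.*
3. *From any $F$, one can efficiently find a set of terminals $S\ni o$ with $|S|\le|F|+1$ and $\Lambda(S)\le\rho(F)$.*

*Proof.* For (1), replacing a leaf by its neighbor changes any resistance by at most 1. The pairs consisting of a leaf at $o$ and a leaf elsewhere therefore contribute $N^{16}\rho(F)\pm O(N^{14})$. Pairs of leaves at $o$ contribute at most $N^{16}$. There are $O(N^{12})$ other pairs, each with resistance $O(N^4)$.

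For (2), take the unit electrical flow from $v$ to $S$ in $G$, which has energy $\ell R_H(v,S)$. The amounts arriving at the vertices of $S$ are nonnegative and sum to 1. Forwarding them along the star adds energy at most 1.

For (3), first turn every edge of $F$ into a short, which cannot increase the objective. Process these shorts one at a time. Keeping the others in place, use Lemma 6 to replace the current short by a grounding. Next, replace each grounded leaf by its neighbor, which again cannot increase the objective.

It remains to move groundings out of the interiors of paths. Remove one such grounding $z$, and let $K$ refer to the resulting network. Let $u,v$ be the nearest vertices on either side of $z$ that are terminals or grounded. Suppose their segment has length $m$ and that $z$ is at distance $\theta m$ from $u$. Harmonicity along the segment gives, for every terminal $x$,
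$$K_{xz}=(1-\theta)K_{xu}+\theta K_{xv}.$$
Stopping a walk from $z$ when it reaches $u$ or $v$ gives
$$\begin{aligned}K_{zz}&=\theta(1-\theta)m+(1-\theta)^2K_{uu}+2\theta(1-\theta)K_{uv}+\theta^2K_{vv}\\&\ge(1-\theta)K_{uu}+\theta K_{vv},\end{aligned}$$
where we used $m\ge R(u,v)$. Define the gains $g$ as in Lemma 6, with $g=0$ on grounded vertices. By convexity,
$$\sum_{x\in V(H)}K_{xz}^2\le(1-\theta)K_{uu}g_u+\theta K_{vv}g_v\le K_{zz}\max(g_u,g_v).$$
So grounding one of $u,v$ is at least as good as grounding $z$. Each such step reduces the number of grounded nonterminals. At the end a set $S$ of terminals is grounded, and the objective is $\ell\Lambda(S)$. □

*Proof of Theorem 1.* Minimum vertex cover in cubic graphs is NP-hard to approximate within any factor below $100/99$ [Chlebík and Chlebíková, 2006]. We may assume $H$ is connected and large, by treating components separately and solving small ones exactly. Let $t\ge N/2$ be its minimum cover size. We try every budget $k\le N$, so suppose $k=t$.

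If $S$ contains a cover, each vertex outside $S$ has resistance exactly $1/3$ to $S$. Lemma 7 thus gives
$$\mathrm{OPT}_t\le N^{16}\big((N-t)/3+O(1)\big),$$
using no parallel edges. Run the supposed algorithm and apply Lemma 7 to its output. We obtain $S$ with
$$|S|\le(1+\epsilon)t+1,\qquad \Lambda(S)\le(1+\epsilon)(N-t)/3+O(1).$$

Let $U$ consist of the vertices outside $S$ that have a neighbor outside $S$. Every $v\notin S$ has $R_H(v,S)\ge1/3$. For $v\in U$, grounding everything except $v$ and such a neighbor gives $R_H(v,S)\ge3/8$. Hence
$$\Lambda(S)\ge\frac{N-|S|}{3}+\frac{|U|}{24}.$$
As $N-t\le t$, it follows that $|U|\le16\epsilon t+O(1)$. The set $S\cup U$ is then a vertex cover of size at most $(1+17\epsilon)t+O(1)$, which is below $1.01t$ for large $N$. □

## 4 APPROXIMATION WITH FEW EXTRA EDGES

We now prove Theorem 2. Write $\tau=\tau_k$.

**Algorithm Outline.** We solve the convex relaxation and move its degrees onto a set $S$ of at most $4k$ vertices. At these vertices we attach a weak copy of $G$, in which the weighted pairs are joined directly. Eliminating the copy leaves fractional edges on $S$, which we round by sampling.

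**Algorithm 1** Augmentation Through a Weak Copy

1. Compute a Laplacian $Y$ of total weight $k$ with $\Psi(L+Y)\le2\,\mathrm{CONV}_k$.
2. Apply Theorem 5, with $m=2k$, to the columns $\sqrt{w_{uv}}\,L^{\dagger/2}b_{uv}$. Let $S$ be the set of endpoints of the selected pairs, selecting at least one.
3. Let $h_a(v)$ be the probability that a walk in $G$ from $v$ first meets $S$ at $a$. Let $D$ be diagonal, with $D_{aa}=2\sum_vY_{vv}h_a(v)$ on $S$ and zero elsewhere.
4. Set $\eta=(s+1)/(32k)$, $B=\Psi(L+Y)+2\tau$, $\lambda=B/(\eta k)$ and $A=\eta L+W/\lambda$. Define $Z$ by
$$Z(x)=\min_y\big[\eta D(x-y)+A(y)\big].\tag{2}$$
5. Sample edges from $Z$ using Lemma 10. If parallel edges are forbidden, apply Lemma 11.

Step 2 follows the use of column selection in [Yalamanchili and Bhaskara, 2026b]. The operation in (2) is the parallel sum of [Anderson and Duffin, 1969]. Note that $\eta\le1$, $\operatorname{Tr}D=4k$ and $2\tau\le B\le4\,\mathrm{OPT}_k$.

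**Lemma 8.** $\Psi(L+D)\le B$.

*Proof.* Write $x=x_0+h$, where $h$ is the harmonic extension of $x|_S$ and $x_0$ vanishes on $S$. Then $L(x)=L(x_0)+L(h)$. Jensen's inequality and $Y\preceq2\operatorname{diag}(Y)$ give
$$D(x)=2\sum_vY_{vv}\sum_{a\in S}h_a(v)x_a^2\ge2\sum_vY_{vv}h(v)^2\ge Y(h).$$
For $b=b_{uv}$, it follows that
$$2b^\top x-(L+D)(x)\le\big[2b^\top x_0-L(x_0)\big]+\mathcal E_{L+Y}(b).$$
The vector $L^{1/2}x_0$ is orthogonal to the selected columns, so the bracket is at most $\|(I-\Pi)L^{\dagger/2}b\|^2$. Take the supremum over $x$ and sum with weights $w$. By Theorem 5, the projection terms total at most $2\tau$. □

**Lemma 9.** *The matrix $Z$ is a Laplacian of total weight at most $2\eta k$. The eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ of $L^{\dagger/2}ZL^{\dagger/2}$ satisfy $\sum_{i>k}\gamma_i\le4\eta k$. Moreover, $\Psi(L+Z)\le7B/\eta$.*

*Proof.* The expression minimized in (2) is a Laplacian form on two copies of $V$. Its Schur complement $Z$ is therefore a Laplacian, and it is supported on $S$. Taking $y=0$ and $y=x$ shows that
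$$Z\preceq\eta D,\qquad Z\preceq\eta L+W/\lambda.$$
The first inequality bounds the total weight $\operatorname{Tr}(Z)/2$ by $2\eta k$. The second gives $\gamma_i\le\eta+\sigma_i/\lambda$. Since $Z$ has rank at most $4k$,
$$\sum_{i>k}\gamma_i\le3\eta k+\tau/\lambda\le4\eta k.$$

For the last claim, fix $x$, let $y$ attain (2), and put
$$Q=(L+Z)(x)=L(x)+\eta D(x-y)+A(y).$$
Since $A\succeq\eta L$,
$$(L+D)(x-y)\le2L(x)+2L(y)+D(x-y)\le2Q/\eta.$$
Also $A(y)\le Q$. Splitting $b^\top x=b^\top(x-y)+b^\top y$ yields
$$(b^\top x)^2\le\Big(\frac4\eta\mathcal E_{L+D}(b)+2\mathcal E_A(b)\Big)Q.$$
By Lemma 8, $\Psi(L+Z)\le4B/\eta+2\Psi(A)$. Finally,
$$\Psi(A)=\sum_i\frac{\sigma_i}{\eta+\sigma_i/\lambda}\le k\lambda+\frac\tau\eta\le\frac{3B}{2\eta}.\qquad\square$$

The next lemma is the graph form of the sampler of [Dereziński et al., 2020]. Appendix A.1 gives a proof.

**Lemma 10.** *Let $Z$ have edge weights $z_e$. In the multigraph formed by $G$ and these edges, sample a spanning tree with probability proportional to its product of weights. Let $F_1$ be the edges of $Z$ in this tree. Independently, let $F_2$ contain $\mathrm{Poisson}(z_e)$ copies of each $e$. Give all sampled edges unit conductance. Then*
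$$\mathbb E\,\mathcal K^w_{G+F_1+F_2}=\Psi(L+Z),\qquad\mathbb E\,(|F_1|-k)_+\le\sum_{i>k}\gamma_i .$$

To remove parallel edges, we randomize the two-edge detour suggested by [Yalamanchili and Bhaskara, 2026a]. The proof is in Appendix A.2.

**Lemma 11.** *Let $G$ be simple and unweighted, let $F_1$ be a set of edges, and let $F_2$ be a multiset. Replace each $uv\in F_2$ by $ux$ and $xv$, for an independent uniform $x\in V$. Add these edges and $F_1$ to $G$, discarding loops and duplicates. The resulting simple graph $G'$ satisfies, for all $a,a'\in V$,*
$$\mathbb E\,R_{G'}(a,a')\le36R_{G+F_1+F_2}(a,a')+16/n.$$

*Proof of Theorem 2.* The algorithm adds at most $|F_1|+2|F_2|$ edges. By Lemmas 9 and 10, the expected excess over $k$ is at most $8\eta k=(s+1)/4$. It thus exceeds $k+s$ edges with probability at most $1/4$.

With parallel edges, the expected cost is at most $7B/\eta\le28\,\mathrm{OPT}_k/\eta$. Without them, comparison with the complete graph gives $\mathrm{OPT}_k\ge(2/n)\sum_{u<v}w_{uv}$. Lemma 11 then gives expected cost $O(\mathrm{OPT}_k/\eta)$ as well.

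By Markov's inequality, one run meets both the budget and the cost bound with probability at least $1/2$. We repeat and keep the cheapest outcome within the budget. □

## 5 HARDNESS WITH PAIR WEIGHTS

A Sparsest Cut instance gives nonnegative capacities $p_{uv}$ and demands $c_{uv}$ on $N$ points. Write $p(A)$ and $c(A)$ for their totals across a cut $A$. The objective is
$$\phi^*=\min_{A:\,c(A)>0}\frac{p(A)}{c(A)}.$$
The uniform problem has $c\equiv1$. At a loss of a factor 4, we may assume that all entries are positive integers bounded by $N^{O(1)}$ (Appendix A.3).

**Reduction Outline.** We encode the demands as long paths and the capacities as pair weights. A budget of $N-2$ edges is one too few to join all the points. It can join the two sides of a cut $A$ separately, leaving a cost proportional to $p(A)/c(A)$.

To handle every other use of the budget, we use an algorithmic form of the classical fact that resistance is a nonnegative combination of cut metrics.

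**Lemma 12.** *Let $R$ be the resistance metric of a connected unweighted multigraph containing the $N$ points, with $\sum c_{uv}R(u,v)>0$. One can efficiently find a cut $A$ with $c(A)>0$ and*
$$\frac{p(A)}{c(A)}\le\frac{\sum p_{uv}R(u,v)}{\sum c_{uv}R(u,v)} .$$

*Proof.* Suppose an edge $e$ is neither a loop nor a bridge, and let $r\in(0,1)$ be its effective resistance. The rank-one formulas for contracting and deleting $e$ give
$$R=r\,R_{/e}+(1-r)R_{\setminus e}.$$
One of these two pseudometrics has a positive denominator and a ratio no larger than that of $R$. Pass to it and repeat, discarding loops. We end with a tree, whose resistance is the sum of the cut metrics of its edges. The best of these cuts satisfies the claim. □

*Proof of Theorem 3.* Assume $N\ge3$. Put $P=\sum p_{uv}$, $C=\sum c_{uv}$ and $\ell=8NPC$. Since $\phi^*\ge1/C$, we have $8P\le\phi^*\ell$.

Take $N$ terminals, and join each pair $u,v$ by $c_{uv}$ internally disjoint paths of length $\ell$. In the uniform case, instead join each terminal to a common center by a path of length $\ell/N$. In both cases, eliminating the nonterminals leaves conductance $c_{uv}/\ell$ between $u$ and $v$.

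For each $u,v$, create $p_{uv}$ new pairs of leaves, with one leaf of each pair at $u$ and the other at $v$. Give these pairs weight 1, and all other pairs weight 0.

Take $q=\lceil(2N)^{1/\delta}\rceil$ copies of this graph and identify their first terminals. Call the result $G$, and set $k=q(N-2)$. The graph has polynomial size, and it is a tree in the uniform case. Since $k\ge q$,
$$k^{1-\delta}\le k/(2N)\le q/2 .$$

*Upper bound on the optimum.* In each copy, add a spanning star on each side of an optimal cut $A$. This uses $k$ edges, none of them parallel. The flow argument of Lemma 7(2) bounds the resistance between the two star centers by $\ell/c(A)+2$. Every leaf is within resistance 2 of its center. Hence
$$\mathrm{OPT}_k\le q(\phi^*\ell+6P)\le2q\phi^*\ell.$$

*Recovering a cut.* Let $F$ be the algorithm's output, and let $R_j$ be the resistance in $G+F$ between terminals of copy $j$. Replacing leaves by their terminals gives
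$$\sum_j\sum_{u<v}p_{uv}R_j(u,v)\le\alpha\,\mathrm{OPT}_k+2qP\le3\alpha q\phi^*\ell.\tag{3}$$

Let $L_c$ be the Laplacian of the demands $c$, summed over all copies. The Schur complement of $L$ on the terminals is $L_c/\ell$. So $L^{\dagger/2}L_cL^{\dagger/2}$ has exactly $q(N-1)$ nonzero eigenvalues, all equal to $\ell$. Applying Lemma 4 with $L_c$ in place of $W$ gives
$$\sum_j\sum_{u<v}c_{uv}R_j(u,v)\ge\ell\big(q(N-1)-|F|\big)\ge q\ell/2.\tag{4}$$
This holds wherever the edges of $F$ are placed.

By (3) and (4), some copy has ratio at most $6\alpha\phi^*$. Lemma 12 turns it into a cut of at most that sparsity. □

## 6 LIMITS OF THE TWO LOWER BOUNDS

With parallel edges, the proof of Theorem 2 compares only against $\mathrm{CONV}_k+\tau_k$. Its dependence on $k/s$ is the best possible for this comparison.

**Theorem 13.** *For all $N\ge4$ and $s\ge1$, there is an unweighted tree with pair weights for which the budget $k=2s(N-2)$ satisfies*
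$$\mathrm{OPT}_{k+s}\ge\Omega(k/s)\,(\mathrm{CONV}_k+\tau_k).$$

*Proof.* Use the uniform construction of Section 5 with $q=2s$ and $\ell=N^4$, omitting the extra leaves. In each copy, give weight 1 to the pairs of an $N$-cycle on the terminals.

Every cut has sparsity at least $8/N^2$. Lemma 12 and (4) therefore give $\mathrm{OPT}_{k+s}\ge4q\ell/N^2$.

The tail $\tau_k$ consists of the $q$ smallest nonzero eigenvalues, each equal to $4\ell\sin^2(\pi/N)/N$. Thus $\tau_k=O(q\ell/N^3)$. Placing conductance $(N-2)/N\ge1/2$ on each weighted pair shows that $\mathrm{CONV}_k\le2qN=2q\ell/N^3$. The gap is $\Omega(N)=\Omega(k/s)$. □

## 7 CONCLUSION

Kirchhoff index augmentation has no polynomial-time approximation scheme unless P = NP, even with a slightly larger budget. With pair weights, any fixed fraction of extra edges gives a constant ratio, while achieving this with $k^{1-\delta}$ extra edges is as hard as approximating Sparsest Cut within a constant.

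We have not determined the best ratio for general weights at exactly $k$ edges. Our upper bound is $O(k)$, and our conditional lower bound excludes only constants. By Theorem 13, a polylogarithmic ratio would need a stronger lower bound on the optimum than the two used here.

**References**

[Anderson and Duffin, 1969] Anderson, W. N. and Duffin, R. J. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26.

[Chawla et al., 2006] Chawla, S., Krauthgamer, R., Kumar, R., Rabani, Y., and Sivakumar, D. On the hardness of approximating multicut and sparsest-cut. *Computational Complexity*, 15.

[Chlebík and Chlebíková, 2006] Chlebík, M. and Chlebíková, J. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354.

[Dereziński et al., 2020] Dereziński, M., Liang, F., and Mahoney, M. W. Bayesian experimental design using regularized determinantal point processes. *AISTATS*.

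[Ghosh et al., 2008] Ghosh, A., Boyd, S., and Saberi, A. Minimizing effective resistance of a graph. *SIAM Review*, 50.

[Guruswami and Sinop, 2012] Guruswami, V. and Sinop, A. K. Optimal column-based low-rank matrix reconstruction. *SODA*.

[Khot and Vishnoi, 2015] Khot, S. and Vishnoi, N. K. The Unique Games Conjecture, integrality gap for cut problems and embeddability of negative-type metrics into $\ell_1$. *Journal of the ACM*, 62.

[Kooij and Achterberg, 2023] Kooij, R. E. and Achterberg, M. A. Minimizing the effective graph resistance by adding links is NP-hard. *Operations Research Letters*, 51.

[Li et al., 2019] Li, H., Peng, R., Shan, L., Yi, Y., and Zhang, Z. Current flow group closeness centrality for complex networks. *WWW*. arXiv:1802.02556.

[Lyons and Peres, 2016] Lyons, R. and Peres, Y. *Probability on Trees and Networks*. Cambridge University Press.

[Meyerson and Tagiku, 2009] Meyerson, A. and Tagiku, B. Minimizing average shortest path distances via shortcut edge addition. *APPROX*.

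[Nikolov et al., 2022] Nikolov, A., Singh, M., and Tantipongpipat, U. Proportional volume sampling and approximation algorithms for A-optimal design. *Mathematics of Operations Research*, 47.

[OpenAI, 2026] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math.

[Yalamanchili and Bhaskara, 2026a] Yalamanchili, P. and Bhaskara, A. Clustering-based edge augmentation for minimizing the Kirchhoff index. *AISTATS*.

[Yalamanchili and Bhaskara, 2026b] Yalamanchili, P. and Bhaskara, A. Graph augmentation for minimizing effective resistances using column subset selection. arXiv:2612.12105.

# Appendix

## A Missing Proofs

### A.1 Proof of Lemma 10

Delete one fixed row and column from every Laplacian. For a vector $\nu$ of edge multiplicities, the matrix-tree theorem gives
$$\det(L+L_\nu)=\sum_Ja_J\prod_{e\in J}\nu_e,\qquad \Pr[F_1=J]=\frac{a_J\prod_{e\in J}z_e}{\det(L+Z)},$$
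where $a_J$ is the total weight of the completions of $J$ to a spanning tree by edges of $G$.

Let $\pi$ be the product Poisson law with means $z_e$. Since $\pi(\nu-\mathbf 1_J)\prod_{e\in J}z_e=\pi(\nu)\prod_{e\in J}\nu_e$, the multiplicities of $F_1+F_2$ have law
$$\pi(\nu)\frac{\det(L+L_\nu)}{\det(L+Z)} .$$
Every cofactor of $L+L_\nu$ is affine in each $\nu_e$, because each edge contributes a rank-one matrix. Independence therefore gives
$$\mathbb E\,(L+L_{F_1+F_2})^{-1}=\frac{\mathbb E_\pi\operatorname{adj}(L+L_\nu)}{\det(L+Z)}=(L+Z)^{-1}.$$
This proves the first claim.

The generating function of $|F_1|$ is
$$\frac{\det(L+tZ)}{\det(L+Z)}=\prod_i\frac{1+t\gamma_i}{1+\gamma_i}.$$
So $|F_1|$ is distributed as a sum of Bernoulli variables with means $\gamma_i/(1+\gamma_i)$. The first $k$ contribute at most $k$, which proves the second claim. □

### A.2 Proof of Lemma 11

Let $f$ be the unit electrical flow from $a$ to $a'$ in $G+F_1+F_2$. Let $E_1$ be its energy on $G+F_1$, and $E_2$ its energy on $F_2$. Reroute each edge of $F_2$ through its chosen intermediate vertex.

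Let $\varphi(u,x)$ be the signed flow out of $u$ on those edges of $F_2$ that chose $x$. An edge $ux$ of $G'$ carries at most four terms: its flow in $G$, its flow in $F_1$, $\varphi(u,x)$ and $-\varphi(x,u)$. The new energy is thus at most
$$4\Big(E_1+\sum_{u,x}\varphi(u,x)^2\Big).$$

Let $d_u$ be the net flow out of $u$ on $F_2$. Two distinct edges choose the same vertex with probability $1/n$, so
$$\mathbb E\sum_{u,x}\varphi(u,x)^2\le2E_2+\frac1n\sum_ud_u^2.$$
Every degree in $G+F_1$ is at most $2n$. Flow conservation and Cauchy–Schwarz give $\sum_ud_u^2\le4+8nE_1$. The expected energy is therefore at most $36E_1+8E_2+16/n$, and Thomson's principle completes the proof. □

### A.3 Bounding the Entries of a Sparsest Cut Instance

If $\phi^*=0$, an optimal cut can be found from the components of the positive-capacity graph. Otherwise, try all values for the largest capacity $a$ and the largest demand $b$ across an optimal cut $A^*$. Define
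$$p'_{uv}=\frac{\lfloor N^2\min(p_{uv}/a,N^5)\rfloor+1}{N^2},\qquad c'_{uv}=\frac{\lfloor N^8\min(c_{uv}/b,1)\rfloor+1}{N^8}.$$
After scaling, these are positive, polynomially bounded integers. Uniform demands remain uniform.

For the correct guess, put $\phi=(b/a)\phi^*\le N^2$. The cut $A^*$ has new ratio at most $2\phi$. Let $A$ be a $\beta$-approximate cut for the new instance, where $\beta$ is a constant. We may assume $N>2\beta$.

Since $c'(A)\le N^2$, we have $p'(A)\le2\beta N^4<N^5$. Hence $A$ crosses no truncated capacity, and $p(A)/a\le p'(A)$.

Since $p'(A)\ge N^{-2}$, we also have $c'(A)\ge N^{-5}$. Rounding added at most $N^{-6}$ to this total, so $c(A)/b\ge c'(A)/2$.

It follows that $p(A)/c(A)\le4\beta\phi^*$. □
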